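\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\mmd}{\text{MMD}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ia}{\mathcal{I}_n^{(a)}}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of Consistency for Nonparametric\\[1mm] Detection of Anomalous Intervals over Networks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The detection of an anomalous interval in a line network of $n$ nodes is revisited, with both the typical and the anomalous distributions unknown. Zou, Liang and Poor bounded the errors of a scan test based on maximum mean discrepancy. They proved it consistent when the shortest candidate interval has at least logarithmic length and the longest one omits at least an iterated-logarithmic number of nodes. A shorter, self-contained proof of their theorem is given, with the same error bounds and constants. Their recursive decomposition of the interval lengths is replaced by one elementary inequality, and the number of omitted nodes is then only required to tend to infinity. A short proof of their necessary conditions is also given. The sufficient and necessary conditions for universal consistency now coincide on the line, and the corresponding gap is closed on the ring.
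\end{abstract}

\section{Introduction}

We consider a network of $n$ nodes arranged on a line, each of which records one sample. Either all samples follow a distribution $p$, or those in some interval follow another distribution $q$. A detector must tell which is the case without knowing $p$, $q$ or the interval. One may think of sensors along a border, where an intruder disturbs a run of neighboring readings in an unpredictable way. The length of the interval is known to lie between $I_{\min}$ and $I_{\max}$, and the question is how these two numbers must behave for the errors to vanish as $n$ grows.

Zou, Liang and Poor \cite{ZLP} proposed to compare each candidate interval with its complement by the maximum mean discrepancy (MMD), and to raise an alarm if some estimate of the squared MMD reaches a threshold $t$. Their main theorem \cite[Theorem 1]{ZLP} bounds both error probabilities for a kernel with values in $[0,K]$. It further asserts that, for $0<t<\mmd^2[p,q]$, the test is consistent if
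\begin{equation}\label{eq:old}
I_{\min}\ge \frac{16K^2(1+\eta)}{t^2}\log n
\quad\text{and}\quad
n-I_{\max}\ge \frac{16K^2(1+\eta)}{t^2}\log^{(r)} n
\end{equation}
for some constant $\eta>0$ and some fixed integer $r\ge1$.

The work in that proof lies in summing the false alarm probabilities over all candidate intervals. The range of lengths is cut at distances of order $\log n$, $\log\log n$, and so on from $n$. Each layer is bounded by its number of intervals times its largest term, and each additional logarithm in \eqref{eq:old} costs another layer. In this paper, we show that no layers are needed.

Throughout, $\log$ is the natural logarithm and $\log^{(r)}$ is its $r$-fold iterate. For positive sequences, $f=O(g)$ means that $f/g$ is bounded, and $f=\omega(g)$ means that $f/g\to\infty$.

\subsection{Main Contributions}

Our main contribution is a simpler proof of \cite[Theorem 1]{ZLP}. The false alarm bound for an interval of length $i$ has the form $\rho^{2i(n-i)/n}$ with $0<\rho<1$, and we use only that
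\begin{equation}\label{eq:idea}
\rho^{2i(n-i)/n}\le \rho^{i}+\rho^{n-i}.
\end{equation}
Summed over the candidates, the first term gives a geometric series of size $O(n\rho^{I_{\min}})$. Exactly $j+1$ intervals omit $j$ nodes, so the second term gives at most a tail of $\sum_j(j+1)\rho^j$. This series converges and does not involve $n$. The argument recovers the first condition in \eqref{eq:old} with its constant, and relaxes the second to $n-I_{\max}\to\infty$. The whole proof, including the concentration inequality behind it, is Appendix \ref{app:main}.

The other results are not needed for that proof. We treat vanishing thresholds, which require one more estimate. We also reprove the necessary conditions of \cite[Theorem 2]{ZLP}, without the Gaussian computation and the overlap distribution of random intervals used there. It follows that the test, which was shown in \cite{ZLP} to be nearly optimal in $I_{\max}$, is universally consistent with a suitable threshold whenever any test is. The same holds on a ring.

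\subsection{Related Work}

Scan tests for geometric structures have been analyzed mostly in parametric models. In \cite{ADH}, intervals and other shapes were detected in Gaussian noise. In \cite{ACHZ,ABDL}, lower bounds were derived from the second moment of an averaged likelihood ratio. We use this method together with the standard restriction to disjoint candidates \cite{ADH,ABDL}. In \cite{ACTW}, permutation and rank scans were studied for an unknown null distribution, and their power was evaluated in exponential families.

Kernel tests remove the parametric assumptions. In \cite{Gretton}, MMD was developed for the two-sample problem, with deviation bounds based on the inequalities of Hoeffding \cite{Hoeffding} and McDiarmid \cite{McD}. In \cite{Kalinke}, the null bound of \cite[Theorem 8]{Gretton} for the biased estimator was extended to unequal sample sizes, and we borrow that argument in Appendix \ref{app:vanish}. In \cite{ZCC}, an MMD scan for one change point was analyzed, with the search kept at a distance proportional to $n$ from both ends.

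The closest work is \cite{ZLP}, which extends the conference paper \cite{ZLP14} and contains the only proof of the theorem known to us. The model and the test are theirs, as is the use of bounded differences and a union bound to obtain the two error bounds. Our proof departs from theirs in deducing consistency from those bounds.

\subsection{Organization of the Paper}

Section \ref{sec:model} fixes the model and recalls the MMD. Section \ref{sec:line} states the results for the line, Section \ref{sec:ring} treats the ring, and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Problem Statement and Preliminaries}\label{sec:model}

\subsection{Problem Statement}

Nodes $1,\dots,n$ observe independent samples $Y_1,\dots,Y_n$ in a measurable space $\cX$ with a nontrivial $\sigma$-algebra. An \emph{interval} $I$ is a set of consecutive nodes, $|I|$ is its length, and $\bar I$ is its complement. The candidate intervals form the set
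\[
\Ia=\{I: I_{\min}\le |I|\le I_{\max}\},
\]
where the integers $1\le I_{\min}\le I_{\max}\le n$ depend on $n$. Under $H_0$, every sample has distribution $p$. Under $H_{1,I}$, the samples in $I$ have distribution $q\ne p$ and the others have distribution $p$. The alternative $H_1$ is that $H_{1,I}$ holds for some $I\in\Ia$. The minimax risk of a test adds its type I error to its worst type II error:
\[
R_n(p,q)=P(H_1|H_0)+\max_{I\in\Ia}P(H_0|H_{1,I}).
\]

\begin{definition}
A sequence of tests is consistent for $(p,q)$ if $R_n(p,q)\to0$. It is universally consistent if this holds for every fixed pair $p\neq q$.
\end{definition}

\subsection{Preliminaries of MMD}

Let $k$ be a measurable positive definite kernel on $\cX$ with $0\le k\le K$, and let $\|\cdot\|$ be the norm of its reproducing kernel Hilbert space. Write $\mu_p=\int k(\cdot,x)\,dp(x)$. The squared MMD \cite{Gretton} is
\begin{equation}\label{eq:mmd}
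\Delta=\mmd^2[p,q]=\|\mu_p-\mu_q\|^2=\mE k(X,X')+\mE k(Z,Z')-2\mE k(X,Z),
\end{equation}
where $X,X'\sim p$ and $Z,Z'\sim q$ are independent. The kernel is \emph{characteristic} if $\Delta>0$ whenever $p\ne q$. The Gaussian and Laplacian kernels on $\mathbb R^d$ are examples \cite{Srip}.

For $2\le|I|\le n-2$, the unbiased estimator that compares $I$ with $\bar I$ is
\[
U_I=W_I+W_{\bar I}-2C_I,
\]
where
\[
W_S=\frac{1}{|S|(|S|-1)}\sum_{\substack{u,v\in S\\ u\ne v}}k(Y_u,Y_v),
\qquad
C_I=\frac{1}{|I||\bar I|}\sum_{u\in I}\sum_{v\in\bar I}k(Y_u,Y_v).
\]
By \eqref{eq:mmd}, $U_I$ has mean $0$ under $H_0$ and mean $\Delta$ under $H_{1,I}$. Its accuracy is governed by the effective sample size
\begin{equation}\label{eq:N}
N_I=\frac{|I|(n-|I|)}{n}=\Big(\frac1{|I|}+\frac1{|\bar I|}\Big)^{-1}\ \ge\ \frac12\min\{|I|,|\bar I|\}.
\end{equation}

\section{Line Network}\label{sec:line}

\subsection{Test and Performance}

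The test of \cite{ZLP} with threshold $t$ is the following:
\begin{equation}\label{eq:test}
\text{declare } H_1 \text{ if and only if } \max_{I\in\Ia}U_I\ge t.
\end{equation}
It is defined when $2\le I_{\min}\le I_{\max}\le n-2$, which holds for large $n$ under each of the sufficient conditions below.

\begin{theorem}\label{thm:main}
Let $0\le k\le K$ and $0<t<\Delta$. The test \eqref{eq:test} satisfies
\begin{align}
P(H_1|H_0)&\le\sum_{I\in\Ia}\exp\Big(-\frac{t^2N_I}{8K^2}\Big)
=\sum_{i=I_{\min}}^{I_{\max}}(n-i+1)\exp\Big(-\frac{t^2\,i(n-i)}{8K^2n}\Big),\label{eq:type1}\\
P(H_0|H_{1,I})&\le\exp\Big(-\frac{(\Delta-t)^2\,|I|(n-|I|)}{8K^2n}\Big)\qquad\text{for every }I\in\Ia.\label{eq:type2}
\end{align}
For fixed $t$, it is consistent if, for some constant $\eta>0$,
\begin{equation}\label{eq:new}
I_{\min}\ge\frac{16K^2(1+\eta)}{t^2}\log n
\quad\text{and}\quad n-I_{\max}\to\infty.
\end{equation}
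\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:main}.
\end{proof}

Since \eqref{eq:old} implies \eqref{eq:new} for every $r$, Theorem \ref{thm:main} contains \cite[Theorem 1]{ZLP}. It also covers sequences $n-I_{\max}$ that diverge more slowly than every iterated logarithm.

When $\Delta$ is known, Theorem \ref{thm:main} applies with $t=(1-\delta)\Delta$ for any $0<\delta<1$. When it is unknown, \cite[Corollary 2]{ZLP} asserts consistency under \eqref{eq:old} with $t=t_n\to0$. This does not follow from \eqref{eq:type1} alone. For example, take $t_n=n^{-1/4}$, $r=2$, and the largest $I_{\max}$ allowed by \eqref{eq:old}. The term $i=I_{\max}$ in \eqref{eq:type1} is then at least a constant times $\sqrt n/(\log n)^{2+2\eta}$, which diverges. The assertion is nevertheless true, under weaker conditions.

\begin{proposition}\label{prop:vanish}
Let $0\le k\le K$ and $\Delta>0$. The test \eqref{eq:test} with positive thresholds $t_n\to0$ is consistent if
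\begin{equation}\label{eq:vanish}
t_nI_{\min}=\omega(\log n)\quad\text{and}\quad t_n^2(n-I_{\max})\to\infty.
\end{equation}
In particular, it is consistent if \eqref{eq:old} holds with $t=t_n$.
\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{app:vanish}. It applies the same summation to a sharper bound under $H_0$.
\end{proof}

\begin{corollary}[Universal Consistency]\label{cor:univ}
Let $k$ be characteristic with $0\le k\le K$, and suppose that
\begin{equation}\label{eq:univ}
I_{\min}=\omega(\log n)\quad\text{and}\quad n-I_{\max}\to\infty.
\end{equation}
Then the test \eqref{eq:test} with $t_n=\big(\max\{(\log n)/I_{\min},\,1/(n-I_{\max})\}\big)^{1/3}$ is universally consistent.
\end{corollary}
\begin{proof}
We have $t_n\to0$, $t_nI_{\min}/\log n\ge(I_{\min}/\log n)^{2/3}$ and $t_n^2(n-I_{\max})\ge(n-I_{\max})^{1/3}$. Hence Proposition \ref{prop:vanish} applies to every pair $p\ne q$.
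\end{proof}

\subsection{Necessary Conditions}

The converse of Corollary \ref{cor:univ} is \cite[Theorem 2]{ZLP}, which reads as follows.

\begin{theorem}\label{thm:conv}
If a universally consistent sequence of tests exists for the line network, then \eqref{eq:univ} holds.
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:conv}. We let $q$ be $p$ conditioned on a set. A short anomalous interval then looks like a run that occurs by chance under $H_0$, and a very long one looks like the null hypothesis with $q$ in place of $p$.
\end{proof}

Corollary \ref{cor:univ} and Theorem \ref{thm:conv} together give an exact criterion.

\begin{theorem}[Optimality]
Universally consistent detection over the line network is possible if and only if \eqref{eq:univ} holds. In that case it is achieved by the test \eqref{eq:test} with any characteristic kernel satisfying $0\le k\le K$ and the thresholds of Corollary \ref{cor:univ}.
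\end{theorem}

Here and in the next theorem, we assume that $\cX$ admits such a kernel, as $\mathbb R^d$ does.

\section{Generalization to Ring Networks}\label{sec:ring}

Now place the nodes on a ring, and let intervals be arcs. In \cite[Section 4.1]{ZLP}, the sufficient condition on the maximum length is $n-I_{\max}=\omega(\log n)$, while the necessary condition is $n-I_{\max}\to\infty$. On the ring it is the necessary condition that can be improved. The complement of an arc is an arc, so exchanging $p$ and $q$ turns a long anomaly into a short one.

\begin{theorem}[Optimality]\label{thm:ring}
Universally consistent detection over the ring network is possible if and only if
\[
I_{\min}=\omega(\log n)\quad\text{and}\quad n-I_{\max}=\omega(\log n).
\]
In that case it is achieved by the test \eqref{eq:test} with any characteristic kernel satisfying $0\le k\le K$ and suitable thresholds.
\end{theorem}
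\begin{proof}
The proof is given in Appendix \ref{app:ring}.
\end{proof}

\section{Conclusion}\label{sec:con}

We have proved the theorem of Zou, Liang and Poor by bounding the false alarm probability of an interval by one term for the interval and one for its complement. On the line, the complement terms form the tail of a fixed convergent series. This removes both the recursion from the proof and the iterated logarithm from the statement. Together with the lower bounds, it determines exactly when universally consistent detection is possible on the line, and a symmetry argument does the same on the ring.

\appendix
\bigskip
\noindent{\Large\textbf{Appendix}}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We include the classical proof of the one concentration inequality that we use.

\begin{lemma}[Bounded Differences \cite{Hoeffding,McD}]\label{lem:bd}
Let $F$ be a measurable real function of independent variables $Y_1,\dots,Y_n$ that changes by at most $c_u$ when $Y_u$ alone is changed. Put $V=\sum_u c_u^2>0$. For $s>0$, each of $P(F-\mE F\ge s)$ and $P(F-\mE F\le -s)$ is at most $e^{-2s^2/V}$.
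\end{lemma}
\begin{proof}
Suppose $Z$ takes values in an interval of length $c$. The second derivative of $\lambda\mapsto\log\mE e^{\lambda Z}$ is the variance of $Z$ under an exponentially tilted law, so it is at most $c^2/4$. Taylor's formula gives $\mE e^{\lambda Z}\le e^{\lambda\mE Z+\lambda^2c^2/8}$. Apply this to $F$ as a function of $Y_n$, with the other variables fixed. This replaces $F$ by its average over $Y_n$, which still obeys the bounds $c_1,\dots,c_{n-1}$. After $n$ such steps, $\mE e^{\lambda(F-\mE F)}\le e^{\lambda^2V/8}$. Now use Markov's inequality with $\lambda=\pm4s/V$.
\end{proof}

\noindent\emph{Error bounds.}
A sample in $I$ occurs in a fraction $2/|I|$ of the terms of $W_I$ and a fraction $1/|I|$ of the terms of $C_I$. Changing it therefore moves $U_I$ by at most $4K/|I|$. Likewise, a sample in $\bar I$ moves $U_I$ by at most $4K/|\bar I|$. Lemma \ref{lem:bd} thus applies to $U_I$ with $V=16K^2/N_I$, and bounds each tail by $\exp(-s^2N_I/(8K^2))$. A false alarm requires $U_I-\mE U_I\ge t$ for some $I\in\Ia$, and the union bound gives \eqref{eq:type1}. A miss under $H_{1,I}$ requires $U_I-\mE U_I<-(\Delta-t)$, which gives \eqref{eq:type2}.

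\medskip
\noindent\emph{Consistency.}
There are at most $n$ intervals of each length, and exactly $j+1$ intervals of length $n-j$. Hence, by \eqref{eq:N}, for any $0<\rho<1$,
\begin{equation}\label{eq:key}
\sum_{I\in\Ia}\rho^{2N_I}
\le\sum_{I\in\Ia}\big(\rho^{|I|}+\rho^{|\bar I|}\big)
\le\frac{n\rho^{I_{\min}}}{1-\rho}+\sum_{j\ge n-I_{\max}}(j+1)\rho^{j}.
\end{equation}
With $\rho=\exp(-t^2/(16K^2))$, the left side is the bound \eqref{eq:type1}. Under \eqref{eq:new}, the first term on the right is at most $n^{-\eta}/(1-\rho)$ and the second is the tail of a convergent series, so both tend to zero. The bound \eqref{eq:type2} tends to zero uniformly in $I$, because $2N_I\ge\min\{I_{\min},n-I_{\max}\}\to\infty$. \qed

\section{Proof of Proposition \ref{prop:vanish}}\label{app:vanish}

We pass to the biased estimator and bound it under $H_0$ as in \cite{Gretton,Kalinke}. Let
\[
D_I=\Big\|\frac1{|I|}\sum_{u\in I}k(\cdot,Y_u)-\frac1{|\bar I|}\sum_{u\in\bar I}k(\cdot,Y_u)\Big\|.
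\]
Expanding $D_I^2$ gives the expression for $U_I$, except that the averages $W_I$ and $W_{\bar I}$ now include the pairs $u=v$. Including them can only raise these averages, since $2k(x,y)\le k(x,x)+k(y,y)$. Thus $U_I\le D_I^2$.

Under $H_0$, independence gives $\mE D_I^2=(\mE k(Y_1,Y_1)-\|\mu_p\|^2)/N_I\le K/N_I$. Also $\|k(\cdot,x)-k(\cdot,y)\|^2\le2K$, so by the triangle inequality Lemma \ref{lem:bd} applies to $D_I$ with $V=2K/N_I$. By \eqref{eq:N} and \eqref{eq:vanish}, for large $n$ every candidate satisfies $t_nN_I\ge4K$, and hence $\mE D_I\le\sqrt{t_n}/2$. Therefore, under $H_0$,
\[
P(U_I\ge t_n)\le P\big(D_I-\mE D_I\ge\sqrt{t_n}/2\big)\le\exp\Big(-\frac{t_nN_I}{4K}\Big).
\]

The type I error is thus bounded by \eqref{eq:key} with $\rho=e^{-a}$, where $a=t_n/(8K)$. Since $an\ge aI_{\min}\to\infty$, we have $1/(1-\rho)\le1+1/a\le n$ for large $n$. The first term of the bound is then at most $n^2e^{-aI_{\min}}$, which tends to zero by \eqref{eq:vanish}. For the second, $e^{-x}\le24/x^4$ and $j+1\le2j$ give
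\[
\sum_{j\ge n-I_{\max}}(j+1)e^{-aj}\le\frac{48}{a^4}\sum_{j\ge n-I_{\max}}\frac1{j^3}
=O\Big(\frac{1}{t_n^4(n-I_{\max})^2}\Big)\to0.
\]
Finally, $t_n\le\Delta/2$ for large $n$ and $\min_{I\in\Ia} N_I\to\infty$, so \eqref{eq:type2} tends to zero uniformly in $I$. \qed

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

Given $0<\theta<1$, choose a distribution $p$ and a set $A$ with $p(A)=\theta$, and let $q=p(\cdot\mid A)$. A two-point distribution $p$ will do. On $\mathbb R$, one may instead take $p$ and $q$ uniform on $[0,1]$ and $[0,\theta]$. Write $P_S$ and $\mE_S$ for the law and the expectation when the samples in a set $S$ of nodes follow $q$ and the others follow $p$. Let $\phi\in[0,1]$ be the probability, given the samples, that a universally consistent test declares $H_1$.

\medskip
\noindent\emph{Minimum length.}
Take $M=\lfloor n/m\rfloor$ disjoint intervals $B_1,\dots,B_M$ of length $m$. The likelihood ratio $dP_{B_b}/dP_\emptyset$ equals $\theta^{-m}$ if all samples in $B_b$ lie in $A$, and is zero otherwise. Under $P_\emptyset$, these $M$ ratios are independent, with mean $1$ and variance at most $\theta^{-m}$. If $L$ is their average, then
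\begin{equation}\label{eq:lower}
\mE_\emptyset\phi+\max_b\mE_{B_b}(1-\phi)\ge\mE_\emptyset[\phi+(1-\phi)L]
\ge1-\mE_\emptyset|L-1|\ge1-\frac{1}{\sqrt{M\theta^{m}}}.
\end{equation}
Suppose that $m\le c\log n$ along a subsequence, for some constant $c>0$. With $\theta=e^{-1/(2c)}$ we have $\theta^m\ge n^{-1/2}$, so the right side of \eqref{eq:lower} tends to $1$ along that subsequence. For $m=I_{\min}$, the left side is at most $R_n(p,q)$, which tends to $0$. Hence $I_{\min}=\omega(\log n)$.

\medskip
\noindent\emph{Maximum length.}
Take $\theta=1/2$ and $|I|=I_{\max}$. Since $p\ge q/2$ as measures, $P_I\ge2^{-(n-I_{\max})}q^{\otimes n}$. The law $q^{\otimes n}$ is the null hypothesis for the pair $(q,p)$. Therefore
\[
R_n(p,q)\ge\mE_I(1-\phi)\ge2^{-(n-I_{\max})}\big(1-R_n(q,p)\big).
\]
Both risks tend to zero, which forces $n-I_{\max}\to\infty$. \qed

\section{Proof of Theorem \ref{thm:ring}}\label{app:ring}

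Sufficiency follows as in \cite{ZLP}. Let $\ell=\min\{I_{\min},n-I_{\max}\}=\omega(\log n)$ and $t_n=((\log n)/\ell)^{1/3}$. There are at most $n^2$ arcs, so for large $n$ the tail bounds of Appendix \ref{app:main} and \eqref{eq:N} give
\[
R_n(p,q)\le n^2\exp\Big(-\frac{t_n^2\ell}{16K^2}\Big)+\exp\Big(-\frac{(\Delta-t_n)^2\ell}{16K^2}\Big).
\]
This tends to zero, because $t_n\to0$ and $t_n^2\ell=\omega(\log n)$.

For necessity, Appendix \ref{app:conv} applies unchanged and gives \eqref{eq:univ}. Now use \eqref{eq:lower} with $m=n-I_{\max}$. The complement of $B_b$ is a candidate arc, so $P_{B_b}$ is an alternative for the pair $(q,p)$. The left side of \eqref{eq:lower} is therefore at most $R_n(p,q)+R_n(q,p)$, which tends to zero for every fixed $\theta$. As before, this forces $m=\omega(\log n)$. \qed

\end{document}
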